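# Learning Bounded Unions of Subgroups and Ideals Via Universal Characteristic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct characteristic sets for bounded unions of finitely generated subgroups of an arbitrary group, and of finitely generated ideals of an arbitrary finitely generated ring. Neither a chain condition nor compactness is needed. For unions of $k$ sets with $r$ generators their size is $2^{O(k)}r$, which for subgroups is optimal up to the constant in the exponent. With these sets, such unions are learned from positive data in polynomially many algebraic operations for each fixed $k$. We also extend the Crittenden–Vanden Eynden covering theorem to all groups and improve the quantitative Neumann lemma.

## 1 Introduction

This paper concerns learning a union of at most $k$ algebraic objects, such as subgroups or ideals, from positive data. A Noetherian closed set system has finite elasticity [7], so its bounded unions are inferable by Wright's theorem [19]. Kameda, Tokunaga and Yamamoto [12] asked for a concrete learning procedure, and gave one under three assumptions:

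(i) the system is Noetherian;
(ii) its bounded unions are compact, that is, a closed set covered by $k$ closed sets lies in one of them;
(iii) characteristic sets in the class of unions can be computed.

Their procedure examines all subsets of the data. Their algebraic example is the class of ideals of $\mathbb Q[x_1,\dots,x_n]$, where an ideal with $r$ generators has a characteristic set of size $k(r-1)+1$ [18]. That construction needs a large field, and (ii) already fails for ideals of $\mathbb F_2[x,y]$ and for subgroups of $\mathbb Z^2$. For subgroups of a free group both (i) and (ii) fail, and Wright's theorem gives nothing.

We show that, for subgroups and ideals, (i) and (ii) are unnecessary and (iii) always holds. Our main tool is a single list of $r\varepsilon^{-O(1)}$ words which, in every group with $r$ generators, meets every coset of every subgroup in the correct proportion up to $\varepsilon$. It yields characteristic sets of size $2^{O(k)}r$, and we prove a lower bound of the same form. We then give a learning procedure which outputs at most $k$ closed sets and takes polynomially many steps.

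Two results on coverings of groups come from asking how short the words in a characteristic set can be. First, $k$ cosets which cover all positive words of length less than $2^k$ cover the group. For $\mathbb Z$ this was conjectured by Erdős and proved by Crittenden and Vanden Eynden [6]. Second, covering a ball of radius $\rho$ takes $\Omega(\rho^{2/3})$ cosets of infinite index. The best general bound known to us was $\Omega(\rho^{1/2})$, due to Gorokhovsky, Matte Bon and Tamuz [9].

The closest earlier work is the following. Chapman, Dinur and Lubotzky [5] found $O(r)$ words of which a constant proportion avoids any proper subgroup. We start from such a list and apply the derandomized squaring of Rozenman and Vadhan [15]. Their analysis uses the spectral gap of a finite graph. A coset space may be infinite and have no gap, so we use a different invariant. The generator of Hoza, Pyne and Vadhan [11] also handles permutation actions of unbounded size, but would give a list of quasi-polynomial length. Finally, we use Sambale's recent bound on the complement of a union of cosets [16].

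In §2 we collect definitions and facts on cosets. In §3 we construct the characteristic sets and the learning procedure. In §§4 and 5 we apply them to subgroups and ideals, and determine which algebraic property replaces the chain condition.

## 2 Preliminaries

### 2.1 Inferability from Positive Data

A *language* is a subset of a countable set $U$. A class of languages is *inferable from positive data* if some algorithm, reading any enumeration of any member $L$, outputs a sequence of hypotheses which converges to a description of $L$. A finite set $T\subset L$ is a *characteristic set* of $L$ in a class if every member containing $T$ contains $L$. We write $\cup^{\le k}\mathcal L$ for the class of unions of at most $k$ members of $\mathcal L$.

**Theorem 2.1.** ([2]) *Every member $L$ of a class inferable from positive data has a finite subset $T$ such that no member $L'$ satisfies $T\subset L'\subsetneq L$.*

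### 2.2 Closed Set Systems of Subgroups

Let $U$ be a countable group and $\Phi$ a finite set of endomorphisms of $U$. A subgroup is *closed* if each $\varphi\in\Phi$ maps it into itself. Let $C(F)$ be the least closed set containing $F$, and let $\mathcal L$ be the class of all $C(F)$ with $F$ finite.

**Definition 2.1.** *The system is* admissible *if $\Phi=\emptyset$ or every closed set is normal in $U$.*

The following systems are admissible:

- the subgroups of any group;
- the left, right or two-sided ideals of a finitely generated ring, and the submodules of a module over it, where $\Phi$ consists of multiplications by the ring generators;
- the normal subgroups of a finitely generated group, where $\Phi$ consists of conjugations by the generators and their inverses.

A *coset* is a set $aH$ with $H$ a subgroup. It is a *closed coset* if $H$ is closed. In an admissible system, left and right translates and nonempty intersections of closed cosets are closed cosets. Moreover, a subgroup generated by closed sets is closed.

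**Definition 2.2.** *A finite subset $T$ of a closed set $X$ is a $k$-*test set *if every union of at most $k$ closed cosets which contains $T$ contains $X$.*

A $k$-test set of $X\in\mathcal L$ is thus a characteristic set in $\cup^{\le k}\mathcal L$.

In statements about learning, we assume that the group operations, equality, the maps in $\Phi$ and the relation $g\in C(F)$ are computable. Each such operation counts as one *step*. The learner makes no queries about the target language.

### 2.3 Unions of Cosets

Throughout this subsection, $L=K_1\cup\dots\cup K_k$, where $K_l=a_lH_l$ are arbitrary cosets. For $J\subset\{1,\dots,k\}$ put $K_J=\bigcap_{l\in J}K_l$, with $K_\emptyset=U$. The first lemma is a standard rank argument for skew systems of pairs (cf. [1]).

**Lemma 2.1.** *Let $x_1,\dots,x_m,y_1,\dots,y_m\in U$. If $x_iy_i\notin L$ for all $i$ and $x_iy_j\in L$ for all $i<j$, then $m\le 2^k$.*

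*Proof.* Choose injections $\iota_l:U/H_l\to\mathbb Q$ and put
$$M_{ij}=\prod_{l=1}^k\bigl(\iota_l(y_jH_l)-\iota_l(x_i^{-1}a_lH_l)\bigr).$$
Then $M_{ij}=0$ exactly when $x_iy_j\in L$. So $M$ is triangular with nonzero diagonal. Expanding the product writes $M$ as a sum of $2^k$ matrices of rank at most one. ∎

**Lemma 2.2.** *Every $S\subset U$ has subsets $A$ and $B$ of size at most $2^k$ such that, for all $z\in U$, $Az\subset L$ implies $Sz\subset L$, and $zB\subset L$ implies $zS\subset L$.*

*Proof.* Given $x_1,\dots,x_{j-1}$, choose if possible $x_j\in S$ and $y_j\in U$ with $x_jy_j\notin L$ and $x_iy_j\in L$ for all $i<j$. By Lemma 2.1 this stops after at most $2^k$ choices, and the chosen $x_i$ form $A$. To obtain $B$, apply this to $S^{-1}$ and $L^{-1}$, which is also a union of $k$ cosets. ∎

**Lemma 2.3.** *If $ug^jv\in L$ for all $j\ge0$, then $ug^{-1}v\in L$.*

*Proof.* Each set $\{j\in\mathbb Z\mid ug^jv\in K_l\}$ is empty, a singleton or a residue class. The residue classes cover all large integers, hence all integers. ∎

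Let $X$ be a subgroup. If a coset $K=aH$ meets $X$, put $\mu_X(K)=1/[X:X\cap H]$, where $1/\infty=0$. If $K\cap X=\emptyset$, put $\mu_X(K)=0$. The next lemma is essentially Sambale's theorem.

**Lemma 2.4.** ([16]) *If $X\not\subset L$, then $\sum_J(-1)^{|J|}\mu_X(K_J)\ge2^{-k}$.*

*Proof.* Intersecting with $X$, we may assume $U=X$. Terms involving a coset of infinite index vanish, so we may discard those cosets. Passing to a finite quotient, we may then assume that $X$ is finite. The sum is now $|X\setminus L|/|X|$. Apply Lemma 2.2 with $S=X$. No $z$ satisfies $Xz\subset L$, so the at most $2^k$ sets $a^{-1}(X\setminus L)$, $a\in A$, cover $X$. ∎

### 2.4 Expanders

We use the following standard facts. Part (2) is the unique neighbor property of lossless expanders.

**Theorem 2.2.** ([10], [3]) *There are constants $b$, $\Delta$ and $0<\alpha<1$ for which the following graphs can be constructed in time polynomial in their size bounds.*

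(1) *For $m\ge1$ and $0<\lambda\le1/2$: a regular multigraph on $m$ vertices, of degree at most $\lambda^{-b}$, whose normalized adjacency matrix has norm at most $\lambda$ on the vectors with sum zero.*

(2) *For each power of two $m\ge2$: a bipartite graph with $m$ left vertices of degree at most $\Delta$ and $m/2$ right vertices, such that for every set $E$ of at most $\alpha m$ left vertices, at least $2|E|$ right vertices have exactly one neighbor in $E$.*

## 3 Main Result

### 3.1 A Universal List of Words

We define three operations on lists of group elements. Lists may have repeated entries.

For a list $x=(x_1,\dots,x_m)$ with $m\ge2$ a power of two, take the graph of Theorem 2.2(2). The list $\mathrm{Ch}(x)$ has one entry for each right vertex, namely the product of the $x_i$ over its distinct neighbors $i$, in increasing order.

Put $\mathrm{Code}(x_1)=(x_1,x_1,x_1,x_1)$. For $m\ge2$ a power of two, let $\mathrm{Code}(x)$ be the concatenation of
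$$x,\qquad y=\mathrm{Code}(\mathrm{Ch}(x)),\qquad \mathrm{Ch}(y).$$
By induction it has $4m$ entries. This is the recursion of Spielman [17].

For any list $W=(w_1,\dots,w_m)$, let $\mathrm{Sq}(W,\lambda)$ be the list of products $w_iw_j$, where $(i,j)$ runs over the directed edges of the graph of Theorem 2.2(1).

**Procedure 1:** Construction of the list $W(g,\varepsilon)$;
**Input:** $g=(g_1,\dots,g_r)$ and $0<\varepsilon\le1/2$;
**Output:** a list of products of $g_1,\dots,g_r$;
**begin**
1. pad $g$ with identity elements up to the next power of two;
2. put $n=\lceil3/\varepsilon^2\rceil$ and $\theta=1-\alpha/(32n^3)$;
3. let $W$ be $\mathrm{Code}(g)$ followed by equally many identity elements;
4. **while** $\theta>1/4$ **do** put $W=\mathrm{Sq}(W,1/16)$ and $\theta=\max\{\frac14,\,1-\frac{75}{64}(1-\theta)\}$;
5. **while** $\theta>1/n$ **do** put $W=\mathrm{Sq}(W,\theta^2)$ and $\theta=2\theta^2$;
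6. **return** $W$;

**end.**

The entries are positive words in the $g_i$, that is, words without inverses. These words depend only on $r$ and $\varepsilon$.

**Theorem 3.1.** *The list $W(g,\varepsilon)$ has at most $r\varepsilon^{-c}$ entries for an absolute constant $c$, and its words can be written down in time polynomial in $r/\varepsilon$. If $g_1,\dots,g_r$ generate a subgroup $X$ of any group, then for every coset $K$ the proportion of entries lying in $K$ differs from $\mu_X(K)$ by at most $\varepsilon$.*

The proof uses three lemmas. The first is a form of the theorem of [5], which we prove for completeness.

**Lemma 3.1.** *If a subgroup $H$ does not contain all of $x_1,\dots,x_m$, then more than $\alpha m$ entries of $\mathrm{Code}(x)$ lie outside $H$.*

*Proof.* Call an entry *bad* if it lies outside $H$. A product with exactly one bad factor is bad. We use induction on $m$, the case $m=1$ being clear.

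If $x$ has more than $\alpha m$ bad entries, we are done. Otherwise $\mathrm{Ch}(x)$ has a bad entry by Theorem 2.2(2), so $y$ has more than $\alpha m/2$ bad entries by induction. If $y$ has more than $\alpha m$, we are done again. Otherwise Theorem 2.2(2) shows that $\mathrm{Ch}(y)$ has at least twice as many bad entries as $y$. ∎

Let $\Omega$ be a transitive $X$-set, possibly infinite. The group $X$ acts on $\ell^2(\Omega)$ by the isometries $(wf)(\omega)=f(w^{-1}\omega)$. For a list $W$, let $Q_Wf$ be the average of $wf$ over the entries $w$. Put
$$\kappa=1/|\Omega|\ \text{ if }|\Omega|\le n,\qquad \kappa=2/n\ \text{ otherwise}.$$
For $0\le\theta\le1$, call $W$ *$\theta$-mixing* if every finitely supported probability vector $f$ on $\Omega$ satisfies
$$\|Q_Wf\|^2-\kappa\le\theta\,(\|f\|^2-\kappa).\tag{1}$$
Since $\|Q_Wf\|\le\|f\|$, inequality (1) is automatic when $\|f\|^2\le\kappa$. Hence a $\theta$-mixing list is $\theta'$-mixing whenever $\theta\le\theta'\le1$.

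**Lemma 3.2.** *The list in line 3 is $(1-\alpha/(32n^3))$-mixing.*

*Proof.* Assume $\|f\|^2>\kappa$. Order the values of $f$ as $f_1\ge f_2\ge\cdots$, and put $s=\min\{|\Omega|,n\}$. We first show that
$$\|f\|^2-\kappa\le2n(f_1-f_s)^2.\tag{2}$$
If $|\Omega|\le n$, the left side equals $\sum_i(f_i-1/s)^2\le n(f_1-f_s)^2$. Otherwise write $f=\min\{f,f_n\}+(f-f_n)_+$. The two summands have squared norms at most $f_n\le1/n$ and $n(f_1-f_n)^2$, respectively. This proves (2).

By (2), there is $j<s$ such that $\gamma=f_j-f_{j+1}$ satisfies
$$\gamma^2\ge(\|f\|^2-\kappa)/(2n^3)>0.$$
The $j$ points with the largest values form a nonempty finite proper subset of $\Omega$. By transitivity, its stabilizer is a proper subgroup of $X$. By Lemma 3.1, a proportion at least $\alpha/4$ of the entries $w$ of $\mathrm{Code}(g)$ lie outside this stabilizer. Each such $w$ satisfies $\|f-wf\|^2\ge\gamma^2$. Averaging over $w$ in $\mathrm{Code}(g)$, we get
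$$\|Q_Wf\|^2\le\mathbb E_w\Bigl\|\frac{f+wf}2\Bigr\|^2=\|f\|^2-\frac14\,\mathbb E_w\|f-wf\|^2\le\|f\|^2-\frac{\alpha}{32n^3}(\|f\|^2-\kappa).\qquad∎$$

**Lemma 3.3.** *If $W$ is $\theta$-mixing, then $W'=\mathrm{Sq}(W,\lambda)$ is $((1-\lambda)\theta^2+\lambda)$-mixing.*

*Proof.* Let $M$ be the normalized adjacency matrix, and let $M_0$ be the matrix with all entries $1/m$. As in [15], write $M=(1-\lambda)M_0+\lambda E$. The matrix $E$ fixes the constant vectors and has norm at most one on their orthogonal complement, which it preserves. So $\|E\|\le1$. We obtain
$$Q_{W'}=(1-\lambda)Q_W^2+\lambda R,\qquad R=\frac1m\sum_{i,j}E_{ij}w_iw_j.$$
Here $\|R\|\le1$, because
$$|\langle Rf,h\rangle|=\frac1m\Bigl|\sum_{i,j}E_{ij}\langle w_jf,w_i^{-1}h\rangle\Bigr|\le\|f\|\,\|h\|.$$
By convexity,
$$\|Q_{W'}f\|^2-\kappa\le(1-\lambda)(\|Q_W^2f\|^2-\kappa)+\lambda(\|f\|^2-\kappa).$$
Since $Q_Wf$ is again a probability vector, we may apply (1) twice to the first term. ∎

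*Proof of Theorem 3.1.* For $\theta>1/4$ we have $\frac{15}{16}(1-\theta^2)\ge\frac{75}{64}(1-\theta)$. So Lemmas 3.2 and 3.3 show that $W$ is $\theta$-mixing throughout Procedure 1. The final list is therefore $(1/n)$-mixing.

The list in line 3 has at most $16r$ entries. Line 4 is executed $O(\log n)$ times, and each time multiplies the length by at most $16^b$. In line 5 the successive values of $\theta$ are $\theta_j=2^{-2^j-1}$ for $j\ge0$, and only those with $2^j<\log_2n$ are used. Hence line 5 multiplies the length by at most $\prod_j\theta_j^{-2b}\le n^{8b}$. This proves the bound on the number of entries.

Each application of $\mathrm{Ch}$ multiplies the total word length by at most $\Delta$, and the recursion has depth $O(\log r)$. Each of the $O(\log n)$ squarings at most doubles the maximal word length. This gives the time bound.

Let $K=aH$. If $K$ misses $X$, both quantities in the theorem are zero. Otherwise take $\Omega=X/(X\cap H)$, and let $f$ be the point mass at the trivial coset. The proportion in question is a coordinate of $Q_Wf$, and (1) gives $\|Q_Wf\|^2\le\kappa+1/n$.

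If $|\Omega|\le n$, then $\|Q_Wf\|^2-\kappa$ is the squared distance from $Q_Wf$ to the uniform vector. So the error is at most $1/\sqrt n$. If $|\Omega|>n$, then both the proportion and $\mu_X(K)$ lie in $[0,\sqrt{3/n}\,]$. In either case the error is at most $\varepsilon$. ∎

### 3.2 Characteristic Sets

Fix an admissible system and $k\ge1$. For a nonempty finite set $F$, let $F^{(d)}$ consist of the images of its elements under compositions of at most $d$ maps from $\Phi$, including the empty composition. We define
$$\chi(F)=\text{the set of entries of }W\bigl(F^{(2k+1)},\,2^{-2k-1}\bigr),$$
and put $\chi(\emptyset)=\{1\}$.

**Theorem 3.2.** (1) *For nonempty $F$, the set $\chi(F)$ is a $k$-test set of $C(F)$, of size at most $(|\Phi|+2)^{O(k)}|F|$. The implied constant is absolute.*

(2) *Let $\mathcal L$ be the class of subgroups of $X=(\mathbb Z/2)^r$, with $r\ge k$. Every characteristic set of $X$ in $\cup^{\le k}\mathcal L$ has at least $2^{k-1}(r-k+2)-1$ elements.*

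*Proof.* (1) The size bound follows from Theorem 3.1 and $|F^{(d)}|\le(|\Phi|+1)^d|F|$. Put $X=C(F)$ and $d=2k+1$, and let $X_j$ be the subgroup generated by $F^{(j)}$.

**Claim.** Every closed coset $K=aH$ satisfies $|\mu_{X_d}(K)-\mu_X(K)|\le2^{-d}$.

If $\Phi=\emptyset$, then $X_d=X$. Otherwise $H$ is normal. Suppose that $X_jH=X_{j+1}H$ for some $j<d$. Then $X_jH$ is closed and contains $F$, so $X_dH=XH$ and the two values are equal. If there is no such $j$, then $[X_dH:H]\ge2^d$, and both values lie in $[0,2^{-d}]$. This proves the Claim.

Let $\sigma(S)$ be the proportion of entries of the list which lie in $S$. By Theorem 3.1 and the Claim, $|\sigma(K)-\mu_X(K)|\le4^{-k}$ for every closed coset $K$.

Now let $L$ be a union of $k$ closed cosets, repetitions allowed, with $X\not\subset L$. Each $K_J$ is empty or a closed coset, and the term $J=\emptyset$ has no error. By inclusion–exclusion and Lemma 2.4,
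$$\sigma(X\setminus L)=\sum_J(-1)^{|J|}\sigma(K_J)\ge2^{-k}-(2^k-1)4^{-k}>0.$$
Hence $\chi(F)\not\subset L$.

(2) Let $T$ be a characteristic set. An affine subspace of codimension $k$ which misses $0$ can be written as $\{\ell_1=\dots=\ell_k=1\}$ with linear forms $\ell_i$. Its complement is the union of the $k$ subgroups $\ker\ell_i$. Therefore $T\cup\{0\}$ meets every affine subspace of codimension $k$.

Split $X$ into $2^{k-1}$ parallel affine subspaces of dimension $r-k+1$. Each of them is affinely spanned by the points of $T\cup\{0\}$ in it. Otherwise those points would lie in one of its hyperplanes and miss the complementary hyperplane. So each contains at least $r-k+2$ points of $T\cup\{0\}$. ∎

For $r\ge2k$, the worst-case size of a smallest characteristic set of a subgroup with $r$ generators thus lies between $2^{k-2}r$ and $2^{O(k)}r$.

### 3.3 The Learning Procedure

A hypothesis is a tuple $G=(F_1,\dots,F_m)$ of finite sets with $m\le k$. It denotes $L(G)=C(F_1)\cup\dots\cup C(F_m)$. By Theorem 3.2, $L(G)\subset L(G')$ holds if and only if every $\chi(F_i)$ is contained in $L(G')$. We test inclusion between hypotheses in this way.

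**Procedure 2:** Learning $\cup^{\le k}\mathcal L$;
**Input:** the finite set $D$ of examples seen so far;
**Output:** a hypothesis $G$ with $D\subset L(G)$;
**begin**
1. **for** all $A,B\subset D$ with $|A|,|B|\le2^k$ **do** put $F_{A,B}=\{g\in D\mid A\,\chi(\{g\})\,B\subset D\}$;
2. put $G=(D)$;
3. **for** each tuple $G'$ of at most $k$ sets of the form $F_{A,B}$ **do**
4. &emsp;**if** $D\subset L(G')\subset L(G)$ **then** put $G=G'$;
5. **return** $G$;

**end.**

On a positive presentation we run Procedure 2 after each example. We keep the previous hypothesis whenever it denotes the same language as the new one.

**Theorem 3.3.** *Fix an admissible system and $k$. Procedure 2 takes a number of steps polynomial in $|D|$. Let $L=C(F_1)\cup\dots\cup C(F_m)$, where $m\le k$ and the $F_i$ are nonempty, and put $r=\sum_i|F_i|$. Then there is a set $T\subset L$ of size at most $(|\Phi|+2)^{O(k)}r$ such that $L(G)=L$ whenever $T\subset D\subset L$. In particular, $\cup^{\le k}\mathcal L$ is inferable from positive data.*

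Thus $T$ is a characteristic sample in the sense of [8]. Without compactness, the components of $L$ need not be determined by $L$. The next lemma replaces each component by a subgroup which the learner can recognize. Its proof adapts the stabilizer argument familiar from stable group theory.

**Lemma 3.4.** *Let $L$ be a union of at most $k$ cosets, and let $H\subset L$ be a subgroup. There are $A,B\subset L$ of size at most $2^k$ such that*
$$H^*=\{g\in U\mid AgB\subset L\}$$
*is a subgroup with $H\subset H^*\subset L$.*

*Proof.* Put $Y=\{y\mid Hy\subset L\}$. Then $1\in Y\subset L$ and $HY\subset Y$. Consider
$$S=\{g\mid gY\subset Y\}=\{g\mid HgY\subset L\}.$$
The first description shows that $S$ contains $H$ and is closed under products. The second shows that $S\subset L$. If $g\in S$, then $hg^jy\in L$ for all $h\in H$, $y\in Y$ and $j\ge0$. So $g^{-1}\in S$ by Lemma 2.3, and $S$ is a subgroup.

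By Lemma 2.2, choose $A\subset H$ and $B\subset Y$ of size at most $2^k$ such that $Az\subset L$ implies $Hz\subset L$, and $zB\subset L$ implies $zY\subset L$. Then $AgB\subset L$ implies $AgY\subset L$, which implies $HgY\subset L$. The converse is clear. Hence $H^*=S$. ∎

*Proof of Theorem 3.3.* Line 1 examines at most $(|D|+1)^{2^{k+1}}$ pairs, so line 3 examines polynomially many tuples. Each test takes polynomially many steps by Theorem 3.1.

Apply Lemma 3.4 to $H_i=C(F_i)$ to obtain $A_i$, $B_i$ and $H_i^*$. Put
$$T=\bigcup_{i=1}^m\Bigl(F_i\cup\chi(F_i)\cup A_i\cup B_i\cup\bigcup_{g\in F_i}A_i\,\chi(\{g\})\,B_i\Bigr).$$
For $g\in F_i$ we have $\chi(\{g\})\subset H_i\subset H_i^*$, so $T\subset L$. The size bound follows from Theorem 3.2.

Suppose $T\subset D\subset L$. Then $F_i\subset F_{A_i,B_i}$. Let $g\in F_{A_i,B_i}$, $a\in A_i$ and $b\in B_i$. The set $a^{-1}Lb^{-1}$ is a union of at most $k$ closed cosets and contains $\chi(\{g\})$. It therefore contains $C(\{g\})$. Thus $C(\{g\})\subset H_i^*$. The sets $C(\{g\})$ generate the subgroup $C(F_{A_i,B_i})$, so
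$$H_i\subset C(F_{A_i,B_i})\subset H_i^*\subset L.$$
Hence one of the tuples in line 3 denotes exactly $L$.

On the other hand, any hypothesis whose language contains $D$ contains every $\chi(F_i)$, and so contains $L$. The tuple just found therefore passes the test in line 4, and later replacements do not change the language. ∎

**Remark 3.1.** Theorem 3.3 bounds the number of examples. It gives no bound on the word length of the at most $k2^k$ elements of the sets $B_i$.

## 4 Learning Bounded Unions of Subgroups

In this section $\Phi=\emptyset$. Subgroup membership is decidable in polynomial time in free groups, in $\mathbb Z^n$ and in symmetric groups. Every element handled by Procedure 2 is a product of polynomially many examples. Hence we have:

**Corollary 4.1.** *In every group with decidable subgroup membership, unions of at most $k$ finitely generated subgroups are inferable from positive data. For subgroups of free groups, integer lattices and permutation groups, Procedure 2 runs in polynomial time for each fixed $k$.*

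**Example 4.1.** In $\mathbb Z^3$, let $L$ be the union of
$$H_1=\{(a,b,c)\mid a\text{ even}\},\quad H_2=\{(a,b,0)\mid b\text{ even}\},\quad H_3=\{(a,b,0)\mid a+b\text{ even}\}.$$
The plane $c=0$ lies in $L$ but in no $H_i$, so compactness fails. Take $B=\{0\}$. The choice $A=\{0,(0,0,1)\}$ gives $H^*=H_1$. The choice $A=\{0,(1,0,0)\}$ gives the plane, which replaces both $H_2$ and $H_3$.

We next determine how short the words of a test set can be.

**Theorem 4.1.** *Let $X$ be generated by $g_1,\dots,g_r$. If a union $L$ of $k$ cosets contains all positive words of length at most $2^k-1$, including the empty word, then $X\subset L$. The bound is sharp for every $k$.*

*Proof.* Suppose that some positive word lies outside $L$, and let $s_1\cdots s_m$ be a shortest one. For $0\le i\le m$ put $x_i=s_1\cdots s_i$ and $y_i=s_{i+1}\cdots s_m$. Then $x_iy_i\notin L$, while for $i<j$ the shorter word $x_iy_j$ lies in $L$. Lemma 2.1 gives $m+1\le2^k$, a contradiction.

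So $L$ contains all positive words. By Lemma 2.3 and induction on the number of inverse letters, it contains all words.

For sharpness, take $X=\mathbb Z$ with generator $1$. The classes $2^{l-1}-1\pmod{2^l}$ for $1\le l\le k$ cover $0,\dots,2^k-2$ but not $2^k-1$. ∎

The exponential bounds in Theorems 3.2 and 4.1 are caused by subgroups of finite index. Indeed, Theorem 3.1 with $\varepsilon=1/(k+1)$ gives $rk^{O(1)}$ elements (for $k\ge2$) which no $k$ cosets of infinite index can cover. For word length, the random walk argument of [9] gives a bound quadratic in $k$. We shorten the walk by combining inclusion–exclusion with Carne's Chebyshev expansion [4].

**Theorem 4.2.** *Let $X$ be generated by $g_1,\dots,g_r$. If $k$ cosets of subgroups of infinite index in $X$ cover all words of length at most $\rho\in\mathbb N$ in the $g_i^{\pm1}$, then $\rho\le24\sqrt r\,k^{3/2}$.*

*Proof.* Consider the lazy random walk on $X$ given by
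$$P=\frac12+\frac1{4r}\sum_{i=1}^r(g_i+g_i^{-1}).$$
On $\ell^2$ of any $X$-set, $P$ is self-adjoint with spectrum in $[0,1]$.

We first derive the standard estimate for an infinite transitive $X$-set. Let $f$ be a finitely supported probability vector and put $u=\|f\|^2$. Some point has $f\ge u$, and fewer than $2/u$ points have $f>u/2$. So $f$ drops by at least $u/2$ along a simple path with at most $2/u$ edges. By the Cauchy–Schwarz inequality, $\sum_i\|f-g_if\|^2\ge u^3/8$. Therefore
$$\|Pf\|^2\le\langle f,Pf\rangle=u-\frac1{4r}\sum_i\|f-g_if\|^2\le u-\frac{u^3}{32r}.$$
Thus each application of $P$ increases $u^{-2}$ by at least $1/(16r)$. For point masses $\delta,\delta'$ we obtain
$$\langle P^{2t}\delta,\delta'\rangle\le\|P^t\delta\|\,\|P^t\delta'\|\le4\sqrt{r/t}.$$

Let $q(t)$ be the probability that the walk, started at $1$, lies outside all the given cosets $a_lH_l$ at time $t$. Then $q(t)=0$ for $t\le\rho$. At time $\tau=128rk^2$ each coset has probability at most $1/(2k)$, so $q(\tau)\ge1/2$.

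Let $P_J$ denote $P$ acting on $\prod_{l\in J}X/H_l$. Let $\delta_J$ and $\delta_J'$ be the point masses at $(H_l)_{l\in J}$ and $(a_lH_l)_{l\in J}$. By inclusion–exclusion,
$$q(t)=\sum_J(-1)^{|J|}\langle P_J^t\delta_J,\delta_J'\rangle.$$
Consequently $\sum_J(-1)^{|J|}\langle p(P_J)\delta_J,\delta_J'\rangle=0$ for every polynomial $p$ of degree at most $\rho$.

Let $Z$ be a sum of $\tau$ independent uniform signs, and let $T_j$ be the $j$-th Chebyshev polynomial. Then $z^\tau=\mathbb E\,T_{|Z|}(z)$, as one sees by putting $z=\cos\xi$. Let $p$ be the part of this expectation with $|Z|\le\rho$. For $|z|\le1$, Hoeffding's inequality gives
$$|z^\tau-p(z)|\le\Pr(|Z|>\rho)\le2e^{-\rho^2/(2\tau)}.$$
By the spectral theorem,
$$\frac12\le q(\tau)=\sum_J(-1)^{|J|}\bigl\langle(P_J^\tau-p(P_J))\delta_J,\delta_J'\bigr\rangle\le2^{k+1}e^{-\rho^2/(2\tau)}.$$
Hence $\rho^2\le256(\ln2)\,rk^2(k+2)\le576\,rk^3$. ∎

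## 5 Learning Bounded Unions of Ideals

Applying Theorems 3.2 and 3.3 to the additive group of a ring, we have:

**Corollary 5.1.** *Let $R$ be a finitely generated ring, and let $\mathcal L$ be the class of its finitely generated left, right or two-sided ideals. An ideal with $r\ge1$ generators has an explicit characteristic set of size $2^{O(k)}r$ in $\cup^{\le k}\mathcal L$, where the constant depends only on the number of generators of $R$. If $R$ is computable and ideal membership is decidable, then Procedure 2 learns $\cup^{\le k}\mathcal L$.*

This applies to $\mathbb Z[x_1,\dots,x_n]$ and $\mathbb F_q[x_1,\dots,x_n]$, where compactness can fail. It also applies to left ideals of the free algebra $\mathbb F_q\langle x,y\rangle$, which is not Noetherian.

**Remark 5.1.** Procedure 2 also works for the ideals of $\mathbb Q[x_1,\dots,x_n]$ treated in [12]. Its analysis needs only computable $k$-test sets and the closure properties noted in §2.2. As in [18], take $\chi(\{g_1,\dots,g_r\})=\{\sum_{i=1}^rj^ig_i\mid 0\le j\le kr\}$. If $k$ cosets of ideals cover this set, one of them contains the points for $r+1$ values of $j$. By interpolation it contains $0$ and all $g_i$, and hence the ideal they generate. So the search over all subsets of the data in [12] can be replaced by polynomially many ideal membership tests.

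We finish by identifying the property which takes the place of Hilbert's basis theorem. It is the analogue of Schreier's lemma. Let $C$ now be any closure operator on $U$ whose closed sets are subgroups, and assume that $C(S)$ is always the union of the $C(F)$ over finite $F\subset S$.

**Theorem 5.1.** *The following are equivalent:*

1. *Every finitely generated closed set has a $k$-test set for every $k$.*
2. *Every closed subgroup of finite index in a finitely generated closed set is finitely generated as a closed set.*

*If they fail, then for some $k$ the unions of at most $k$ cosets of finitely generated closed sets are not inferable from positive data.*

*Proof.* Suppose that a closed set $N$ has index $k$ in a finitely generated closed set $X$, and that $N$ is not finitely generated. Write $X=\bigcup_{l\le k}a_lN$. Every finite subset of $X$ lies in $\bigcup_la_lC(F)$ for some finite $F\subset N$, and this union is a proper subset of $X$. So 1 fails, and Theorem 2.1 gives the last assertion.

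Assume 2, and suppose that a finitely generated closed set $X$ has no $k$-test set. Enumerate $X$. For each $n$ there are sets $K_{n,1},\dots,K_{n,k}\subset X$, each empty or a closed coset, which cover the first $n$ elements but not $X$. Passing to a subsequence, we may assume that the indicator function of each $K_{n,l}$ converges pointwise to that of a set $K_l$. The sets $K_l$ cover $X$.

If $a_l\in K_l$, then $a_l^{-1}K_{n,l}$ is a closed set for all large $n$. Any finite subset $F$ of $N_l=a_l^{-1}K_l$ lies in these closed sets for all large $n$, and so does $C(F)$. Hence $N_l$ is closed.

By Neumann's lemma [14], cosets of infinite index can be omitted from a finite cover of a group. The remaining $N_l$ are finitely generated by 2, so they satisfy $K_l\subset K_{n,l}$ for all large $n$. For such $n$ the sets $K_{n,l}$ cover $X$, a contradiction. ∎

For instance, subrings satisfy these conditions, since a subring of finite index in a finitely generated ring is finitely generated [13]. The next example shows that normality cannot simply be dropped from Definition 2.1.

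**Example 5.1.** Let $U$ be free on $a_0,a_1,\dots$, and let $\Phi$ consist of the shift $a_i\mapsto a_{i+1}$. Then $U=C(\{a_0\})$. Let $a_0$ act on $\{0,1,2\}$ as a $3$-cycle, and let each other $a_i$ act either trivially or as the transposition $(1\,2)$. The stabilizer of $0$ has index $3$, and it is closed because it contains the image of the shift. Different choices give different stabilizers. There are uncountably many choices, so condition 2 fails.

## 6 Conclusions

Bounded unions of subgroups and ideals can be learned without a chain condition and without compactness. The same words give characteristic sets in every group, and their number is linear in the number of generators, as it is for ideals over $\mathbb Q$.

Three questions remain open. We have not determined the best constant in the exponent of $2^{O(k)}r$. The degree of the polynomial in Theorem 3.3 grows with $k$, and we do not know whether it must. Finally, Theorem 4.2 does not settle the question of [9] whether the number of cosets must grow linearly with the radius.
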